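# Learning Minimum-Energy Controls by Gluing Experiments Forward and Backward in Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimum-energy controls of an unknown linear system can be computed from experiments of lengths $T_1,\dots,T_M$ whenever the control horizon $T$ is a sum of these lengths. We ask which horizons such data really determine, and how accurately. Both answers come from the graph on $\{0,\dots,T\}$ that joins times differing by some $T_i$. Exact data determine the controls of every system if and only if $0$ is connected to $T$, possibly by a path that steps backward in time. With noisy data, the smallest worst-case error in the final state is governed by the length of a shortest such path, where each edge is weighted by the accuracy of its dataset. A convex program attains this error without exceeding the true minimum energy. For contractive systems of large enough dimension, its constant is asymptotically optimal among all methods with that property. For long horizons, a comparable lower bound holds already with three states, and also for Gaussian noise.

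## I. Introduction

Data-driven control computes inputs directly from recorded experiments. The experiments are rarely tailored to the task, and their duration need not match the time allowed for control. Baggio and Pasqualetti [1] studied this situation for minimum-energy control, using experiments of lengths $T_1,\dots,T_M$ in which only the input and the two end states are recorded. They place experiments end to end, and therefore assume that the control horizon is a sum of the $T_i$.

In this paper we ask whether that is the right way to combine heterogeneous experiments. We show that experiments should also be subtracted, even when the dynamics cannot be inverted. Subtraction gives more horizons and can reduce the effect of noise by an arbitrarily large factor. We also show that, in the worst case, no other use of the data does substantially better.

**Related work.** Data-driven formulas for minimum-energy and linear-quadratic control, with analyses of noise, appear in [2]–[4], and recent finite-sample guarantees in [5]. The question of what a dataset determines is formalized in [6], and irregular measurements are treated in [7]. It is known that a controllable model can be extracted from its lifted version [8], and that the reachable part of a system can be identifiable when the rest is not [9]. To our knowledge, these works neither characterize the horizons determined by heterogeneous experiments nor give the optimal error at an unmeasured horizon.

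Our noiseless results have classical algebraic roots. Backward gluing is a form of Isbell's zigzag argument [10]. The set of horizons that arises is the Arf closure of a numerical semigroup [12]. For matrix powers in unrestricted dimension, its role is essentially the monomial case of Lipman's theorem that strict closure equals Arf closure [11]. Our graph, and the reduction used in Theorem III.2, are familiar from the Fine–Wilf theorem and its extensions [13], [14]. Lemma V.4 is a variant of the lattice transference theorems of [15], [16]. All lower bounds use the standard two-point method. We give direct proofs throughout.

**Contribution.** First, we represent the endpoint behavior of the system along any path of forward and backward experiments, and obtain a closed-form minimum-energy input. Second, we characterize the horizons determined by exact data in terms of the state dimension and the number of uncontrollable modes. Third, as our main result, we identify the optimal worst-case error under noise with a shortest-path length. In particular, if the dimension is at least the shortest experimental horizon, an error bound linear in the noise is possible exactly on the Arf closure.

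**Organization.** Section II describes the data and Section III gives the representation. Sections IV and V treat exact and noisy data. Section VI concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $A^\top$ for the transpose and $A^\dagger$ for the pseudoinverse. The symbol $A^T$ always denotes a power. Further, $a_+=\max\{a,0\}$, $\mathrm j$ is the imaginary unit, and $e_0,e_1,\dots$ are the standard basis vectors. The shift $J$ maps $e_t$ to $e_{t+1}$ and the last basis vector to zero.

## II. System model and heterogeneous data

The unknown system is
$$x(t+1)=Ax(t)+Bu(t),\qquad x(t)\in\mathbb R^n,\quad u(t)\in\mathbb R^m. \tag{1}$$
Let $C_s=[B\ AB\ \cdots\ A^{s-1}B]$, and let $u_{[s,t)}$ stack $u(t-1),\dots,u(s)$. Then $x(t)=A^{t-s}x(s)+C_{t-s}u_{[s,t)}$.

The experimental horizons are $T_1<\dots<T_M$, with greatest common divisor $g$. The columns of $X_{0,i}$, $U_i$ and $X_i$ hold the initial states, inputs and final states of $N_i$ experiments of length $T_i$. As in [1], we assume that each $Z_i=[X_{0,i}^\top\ U_i^\top]^\top$ has full row rank. Exact data then carry the same information about (1) as the matrices
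$$[Q_i\ \ L_i]:=X_iZ_i^\dagger=[A^{T_i}\ \ C_{T_i}]. \tag{2}$$
We do not assume that $A$ is invertible or that (1) is controllable.

## III. Data-based representation along a path of experiments

Let $\mathcal G_T$ be the undirected graph on $\{0,\dots,T\}$ with an edge $(t,i)$ between $t$ and $t+T_i$ whenever both are vertices. Define
$$\mathcal W=\{T\ge 0:\ 0\text{ and }T\text{ are connected in }\mathcal G_T\}.$$
The construction in [1] corresponds to increasing paths. In fact any path can be used.

**Theorem III.1 (Representation along a path).** Let $\mathcal P$ be a path from $0$ to $T$ in $\mathcal G_T$. An input $u$ drives (1) from $x_0$ to $x_{\rm f}$ in $T$ steps if and only if there are vectors $\xi_t$, indexed by the vertices of $\mathcal P$, with $\xi_0=x_0$, $\xi_T=x_{\rm f}$ and
$$\xi_{t+T_i}=Q_i\xi_t+L_iu_{[t,t+T_i)}\quad\text{for every edge }(t,i)\text{ of }\mathcal P. \tag{3}$$

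*Proof.* For necessity, take $\xi_t=x(t)$. For sufficiency, let
$$\phi(t)=A^{T-t}\xi_t+C_{T-t}u_{[t,T)}$$
be the final state reached from $\xi_t$ at time $t$. For arbitrary vectors $\xi_t$,
$$\phi(t+T_i)-\phi(t)=A^{T-t-T_i}\big(\xi_{t+T_i}-A^{T_i}\xi_t-C_{T_i}u_{[t,t+T_i)}\big). \tag{4}$$
By (2) and (3), $\phi$ is constant along $\mathcal P$. Hence $A^Tx_0+C_Tu=\phi(0)=\phi(T)=x_{\rm f}$. ∎

If $A$ is singular, a backward step need not recover the true state, so the $\xi_t$ need not lie on a trajectory. Identity (4) shows that the discrepancy has vanished by time $T$.

**Example 1 (Backward gluing).** Take the horizons $3$ and $5$. The horizon $7$ is not a sum of them, but $0\to5\to2\to7$ is a path. Correspondingly, $A^7=A^5(A^3)^\dagger A^5$ for every square matrix $A$. On the other hand, $4\notin\mathcal W$. Although $4=3+3+3-5$, these steps cannot be ordered so as to stay in $\{0,\dots,4\}$. □

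The *Arf closure* of the horizons is the smallest set of integers that contains $0,T_1,\dots,T_M$ and contains $a+b-c$ whenever it contains $a,b,c$ with $c\le\min\{a,b\}$.

**Theorem III.2 (Horizons that admit a path).** The set $\mathcal W$ is the Arf closure of the horizons. It contains every multiple $T$ of $g$ with $T\ge T_1+T_M-1$.

*Proof.* Clearly $0,T_i\in\mathcal W$. Let $a,b,c\in\mathcal W$ with $c\le\min\{a,b\}$. Translates of their paths connect $0$ to $a$, then $a$ to $a-c$, then $a-c$ to $a+b-c$, all inside $\{0,\dots,a+b-c\}$. Thus $\mathcal W$ contains the Arf closure $\mathcal S$.

We prove that $T\in\mathcal W$ implies $T\in\mathcal S$ by induction on $T$, for all sets of horizons at once. If $0<T\in\mathcal W$, then $T\ge T_1$. Let $\mathcal G'$ be the graph on $\{0,\dots,T-T_1\}$ for the horizons $T_1,T_2-T_1,\dots,T_M-T_1$. Put $\pi(t)=t-T_1$ if $t\ge T_1$, and $\pi(t)=t$ otherwise. For an edge $(t,i)$ of $\mathcal G_T$, both $\pi(t)$ and $\pi(t+T_i)$ are equal or adjacent to $t$ in $\mathcal G'$. Hence $0$ is connected to $T-T_1$ in $\mathcal G'$.

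The set $\{s-T_1: s\in\mathcal S,\ s\ge T_1\}$ contains $0$ and the new horizons, and is closed under the Arf operation. By induction it contains $T-T_1$, so $T\in\mathcal S$.

Finally, let $T\ge T_1+T_M-1$. Steps of size $T_1$ connect each residue class modulo $T_1$. The edge $(r,i)$ exists for all $r<T_1$ and joins the classes of $r$ and $r+T_i$. Therefore all multiples of $g$ in $\mathcal G_T$ are connected. ∎

For two coprime horizons $a,b\ge2$, end-to-end gluing fails as late as $T=ab-a-b$, whereas paths exist for all $T\ge a+b-1$.

## IV. Minimum-energy controls from exact data

### A. Problem formulation

A pair $(x_0,x_{\rm f})$ is *feasible* at horizon $T\ge1$ if $x_{\rm f}-A^Tx_0\in\operatorname{Im}C_T$. Its minimum-energy input is
$$u^*=C_T^\dagger(x_{\rm f}-A^Tx_0).$$
The data *determine the horizon* $T$ if all systems consistent with them have the same feasible pairs and the same minimum-energy inputs.

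This holds exactly when all those systems share $A^T$ and $C_T$. Indeed, the pairs with $u^*=0$ form the graph of $A^T$. The pairs with $x_0=0$ give $\operatorname{Im}C_T$ and the action of $C_T^\dagger$ on it, and hence give $C_T$.

### B. Closed-form controls and determined horizons

Given a path, stack the equations (3) as
$$E\xi+Fu=G\begin{bmatrix}x_0\\x_{\rm f}\end{bmatrix},$$
where $\xi$ collects the $\xi_t$ at interior vertices. The matrices $E,F,G$ depend only on the data and the path. Let $\Pi=I-EE^\dagger$, with $\Pi=I$ if there is no interior vertex.

**Corollary IV.1 (Closed-form input).** If $T\in\mathcal W$ and $(x_0,x_{\rm f})$ is feasible, then
$$u^*=(\Pi F)^\dagger\,\Pi G\begin{bmatrix}x_0\\x_{\rm f}\end{bmatrix}.$$

*Proof.* By Theorem III.1, the inputs that perform the transfer are the solutions of $\Pi Fu=\Pi G[x_0^\top\ x_{\rm f}^\top]^\top$. The formula gives the solution of least norm. ∎

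We next find all the horizons available to any method. Let $\mathcal R=\operatorname{Im}C_n$ be the reachable subspace.

**Theorem IV.2 (Horizons determined by exact data).** Let $n\ge3$ and $1\le q\le n$. The data determine the horizon $T$ for every $n$-dimensional system with $\operatorname{codim}\mathcal R\le q$ if and only if both of the following hold:

1. $g$ divides $T$;
2. either $T\ge n$, or $0$ is connected in $\mathcal G_T$ to a vertex $t\ge\min\{q,T\}$.

In particular, the data determine $T$ for all systems of all dimensions if and only if $T\in\mathcal W$.

*Proof. Sufficiency.* Let $(\tilde A,\tilde B)$ be consistent with the data. Write $k=lT_1+r$ with $0\le r<T_1$. Since $A^rB$ is a block of $L_1$,
$$A^kB=Q_1^lA^rB=\tilde A^k\tilde B.$$
So the two systems share $C_T$ and $\mathcal R$, and $A=\tilde A$ on $\mathcal R$.

Decompose $\mathbb R^n=V_0\oplus V_1$, where $V_0=\operatorname{Ker}Q_1^n$ and $V_1=\operatorname{Im}Q_1^n$. Both $A$ and $\tilde A$ commute with $Q_1$, so they preserve these spaces. On $V_1$ they are invertible. By condition 1, $T$ is an integer combination of the $T_i$, so $A^T=\tilde A^T$ on $V_1$.

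On $V_0$ both matrices are nilpotent, which settles the case $T\ge n$. Otherwise fix $x\in V_0$. The function $\phi(t)=A^{T-t}\tilde A^tx$ is constant on each component of $\mathcal G_T$. The map induced by $\tilde A$ on $(V_0+\mathcal R)/\mathcal R$ is nilpotent, and this space has dimension at most $q$. Thus $\tilde A^tx\in\mathcal R$ for $t\ge q$, and $\phi(t)=\phi(T)$ for $t\ge\min\{q,T\}$. Condition 2 gives $A^Tx=\phi(0)=\phi(T)=\tilde A^Tx$.

*Necessity.* Suppose condition 1 fails. Let $R$ be the planar rotation by $2\pi/g$, or the scalar $-1$ if $g=2$, and set
$$A_v=\begin{bmatrix}R&v\\0&1\end{bmatrix},\qquad B=e_0.$$
Then $\operatorname{codim}\mathcal R=1$, and no $C_s$ depends on $v$. The upper right block of $A_v^s$ is $(I-R^s)(I-R)^{-1}v$. For $v\neq0$ it vanishes at each $s=T_i$ but not at $s=T$.

Suppose condition 2 fails, and put $p=\min\{q,T\}$. Let $S$ be the diagonal matrix of size $T+1\le n$ with entries $-1$ on the component of $0$ and $+1$ elsewhere. The systems $(J,e_p)$ and $(SJS,e_p)$ have the same matrices (2), and $\operatorname{codim}\mathcal R=p$. Their $T$-th powers map $e_0$ to $e_T$ and to $-e_T$, respectively.

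To reach dimension $n$ in either case, append decoupled scalar states with distinct poles in $(0,1)$, all driven by the same input. This leaves $\operatorname{codim}\mathcal R$ unchanged. Further inputs are added as zero columns. The last assertion follows from Corollary IV.1 and the case $q=n>T$. ∎

**Remark 1 (Controllable systems).** The first step of the proof recovers the known fact that exact data identify a controllable system. For such systems, the distinction between horizons appears only under noise, as we show next. □

## V. Minimum-energy controls from noisy data

### A. Problem formulation

Suppose the data provide estimates with known accuracies $\varepsilon_i>0$:
$$\|\hat Q_i-A^{T_i}\|+\|\hat L_i-C_{T_i}\|\le\varepsilon_i. \tag{5}$$
The estimates may come from least squares or from the corrected formulas of [1]. Any estimates satisfying (5) arise from the noisy final states $X_i=[\hat Q_i\ \hat L_i]Z_i$. Our lower bounds therefore also apply to methods that use the raw data.

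Fix $K\ge1$. A task $(A,B,x_0,x_{\rm f})$ is *admissible* if it is feasible and its optimal input and trajectory satisfy
$$\|A^t\|\le K,\qquad\|x^*(t)\|\le1\qquad(0\le t\le T),\qquad\|u^*\|\le1.$$
The last two bounds fix the scale. Any other known common bound multiplies all errors below by that bound.

A *rule* is any map from the estimates and $(x_0,x_{\rm f})$ to an input $\hat u$. Its *error* is $\|A^Tx_0+C_T\hat u-x_{\rm f}\|$. Its *worst-case error* is the supremum over admissible tasks of given dimensions and estimates satisfying (5). A rule is *energy-safe* if $\|\hat u\|\le\|u^*\|$ in all these cases. Lower bounds extend to larger $n$ and $m$ by adding zero rows and columns.

Give the edge $(t,i)$ the length $\varepsilon_i$. Let $d(T)$ be the distance from $0$ to $T$ in $\mathcal G_T$, which is infinite if $T\notin\mathcal W$. For $k\in\mathbb Z$, let
$$\rho(k)=\min\Big\{\sum_i\varepsilon_i|c_i|:\ c\in\mathbb Z^M,\ \sum_ic_iT_i=k\Big\},$$
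with $\min\emptyset=\infty$. Then
$$d(T)=\rho(T)\qquad\text{for }T\ge2T_M. \tag{6}$$
The inequality $d(T)\ge\rho(T)$ is clear. For the converse, order the signed steps of an optimal $c$ as follows. While both signs remain, step forward if the position is at most $T_M$, and backward otherwise. The position stays in $[0,T]$. The steps left at the end have a nonnegative sum, so they are all forward.

### B. A convex program

Let $T\in\mathcal W$ and let $\mathcal P$ be a shortest path. Consider the second-order cone program
$$\begin{aligned}\min_{u,\xi}\quad&\|u\|\\ \text{s.t.}\quad&\xi_0=x_0,\quad\xi_T=x_{\rm f},\quad\|\xi_t\|\le1\ \text{ for all vertices } t \text{ of }\mathcal P,\\&\|\xi_{t+T_i}-\hat Q_i\xi_t-\hat L_iu_{[t,t+T_i)}\|\le\varepsilon_i\ \text{ for all edges }(t,i)\text{ of }\mathcal P.\end{aligned} \tag{7}$$

**Theorem V.1 (Shortest-path error bound).** For every admissible task, (7) has a solution, and its input satisfies
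$$\|\hat u\|\le\|u^*\|,\qquad\|A^Tx_0+C_T\hat u-x_{\rm f}\|\le2K\,d(T).$$
Moreover, writing $u^*=C_T^\top\lambda$, we have $\|\hat u-u^*\|^2\le4K\|\lambda\|\,d(T)$.

*Proof.* By (5), the point $u=u^*$, $\xi_t=x^*(t)$ is feasible for (7). So a minimizer exists and $\|\hat u\|\le\|u^*\|\le1$. By (5) again, the vector in parentheses in (4) has norm at most $2\varepsilon_i$ at the minimizer. Summing (4) along $\mathcal P$ gives $\|\phi(0)-\phi(T)\|\le2Kd(T)$. Finally,
$$\|\hat u-u^*\|^2\le2(u^*)^\top(u^*-\hat u)=2\lambda^\top C_T(u^*-\hat u)\le4K\|\lambda\|d(T).\qquad∎$$

The bound on the final state involves neither the dimension nor the conditioning of $A$ or $C_T$. In particular, a backward step costs no more than a forward one.

**Example 2 (Cost of end-to-end gluing).** Take horizons $1$ and $L$, equal accuracies $\varepsilon$, and $T=3L-1$. End-to-end gluing needs $\ell\ge L+1$ pieces. Let $A=B=x_0=x_{\rm f}=1$ and $\hat Q_i=1+\varepsilon$, with $\hat L_i$ exact. The product formula of [1] predicts a drift of $(1+\varepsilon)^\ell-1$, and so has error $\ell\varepsilon+O(\varepsilon^2)$. The path $0\to L\to L-1\to2L-1\to3L-1$ shows that (7) has error at most $8\varepsilon$, for every $L$. □

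### C. Lower bounds

We first show that both the length $d(T)$ and the constant $2$ are correct.

**Theorem V.2 (Optimality of the shortest path).** Let $K=1$ and $\delta=\min\{d(T),\pi/6\}$.

1. If $n\ge2T+2$, every rule has worst-case error at least $\sin\delta$, and every energy-safe rule at least $2\sin\delta$.
2. If $T\ge2T_M$, the same bounds hold for $m=3$ and a suitable $n$, even when the system is known to satisfy $I\preceq C_nC_n^\top\preceq2I$.

*Proof.* Take $H=T$ for the first claim and $H\ge T$ large for the second. Define
$$\theta_t=(\delta-\operatorname{dist}(t,H))_+,\qquad0\le t\le H,$$
with distances measured in $\mathcal G_H$. Then $\theta_H=\delta$ and $|\theta_{t+T_i}-\theta_t|\le\varepsilon_i$. Also $\theta_{H-T}=0$, by the definition of $d(T)$ if $H=T$ and by (6) otherwise.

Regard $\mathbb C^{H+1}$ as a real space of dimension $2H+2$. Let $B=\mathrm je_H$ and
$$A_\pm e_t=e^{\pm\mathrm j(\theta_{t+1}-\theta_t)}e_{t+1}\quad(t<H),\qquad A_\pm e_H=0.$$
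These maps are contractions, and
$$\|A_\pm^{T_i}-J^{T_i}\|\le\max_t|\theta_{t+T_i}-\theta_t|\le\varepsilon_i.$$
The systems $(A_\pm,B)$ and $(J,B)$ all have $C_s=[B\ 0\ \cdots\ 0]$. So the exact matrices of $(J,B)$ satisfy (5) for both signs.

Take $x_0=e_{H-T}$ and $x_{\rm f}=e^{\mathrm j\delta}e_H$, and note that $A_\pm^Tx_0=e^{\pm\mathrm j\delta}e_H$. For $A_+$ the optimal input is zero. For $A_-$ its only nonzero entry is $u(T-1)=2\sin\delta\le1$. Both optimal trajectories have unit norm, so both tasks are admissible.

A rule returns the same input for the two tasks, and the resulting final states are $2\sin\delta$ apart. One of the two errors is therefore at least $\sin\delta$. An energy-safe rule must return zero, and then has error $2\sin\delta$ for $A_-$.

For the second claim, note that $\operatorname{dist}(t,H)\ge(H-t)\min_i\varepsilon_i/T_i$. Choose $H$ so large that $\theta_t=0$ for all $t<T_M$, and append the columns $e_0$ and $\mathrm je_0$ to $B$. The three systems still share every $C_{T_i}$. The nonzero columns of $C_T$ are orthonormal, so the optimal inputs are unchanged. The vectors $A_\pm^se_0$ and $\mathrm jA_\pm^se_0$, $0\le s\le H$, form a real orthonormal basis. Hence $C_nC_n^\top$ is the identity plus the projection onto $\mathrm je_H$. ∎

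Thus, for $K=1$, $n\ge2T+2$ and $d(T)\le\pi/6$,
$$2\sin d(T)\ \le\ \text{optimal worst-case error of energy-safe rules}\ \le\ 2\,d(T).$$
The ratio of the two sides tends to one as the noise vanishes. Dropping energy safety gains asymptotically at most a factor of two.

These examples have many states. In small dimension, Theorem IV.2 shows that exact data can determine horizons outside $\mathcal W$. The next result shows that those horizons are more sensitive to noise.

**Theorem V.3 (No linear error bound outside the Arf closure).** Let $T\notin\mathcal W$, $n\ge T_1$, $K\ge2$ and $k=\lfloor T/T_1\rfloor$. If $\varepsilon=\min_i\varepsilon_i\le4^{-k-1}$, every rule has worst-case error at least
$$\tfrac1{20}\,\varepsilon^{(k+1)/(k+2)}.$$
For $n=T_1$, this holds even among controllable single-input systems.

*Proof.* Put $a=T_1$, $\nu=(k+1)a-1-T\ge0$ and $\mu=(\varepsilon/4)^{1/(k+2)}\le1/4$. On $\mathbb R^a$, let $Pe_r=e_{r+1}$ for $r<a-1$, and $Pe_{a-1}=\mu e_0$. Then
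$$P^se_r=\mu^{\lfloor(r+s)/a\rfloor}e_{(r+s)\bmod a}.$$
The indicator of the component of $0$ in $\mathcal G_T$ extends to an $a$-periodic function $\chi:\mathbb Z\to\{0,1\}$, with $\chi(0)=1$ and $\chi(T)=0$. Set
$$S=I+\mu P^\nu\operatorname{diag}(\chi(0),\dots,\chi(a-1)).$$
Then $\|S\|\le5/4$, $\|S^{-1}\|\le4/3$, and
$$(SP^s-P^sS)e_r=\mu\,\big(\chi(r+s)-\chi(r)\big)P^{s+\nu}e_r. \tag{8}$$

Take $s=T_i$. If $r+T_i\le T$, then $(r,i)$ is an edge and (8) vanishes. Otherwise $r+T_i+\nu\ge(k+1)a$, and (8) has norm at most $\mu^{k+2}$. The vectors (8) are orthogonal for different $r$, so $\|SP^{T_i}-P^{T_i}S\|\le\mu^{k+2}$.

Let $b=\mu^{k+1}e_{a-1}$ and consider the systems $(P,b)$ and $(SPS^{-1},Sb)$. Both are controllable, and their powers have norm at most $5/3$. Write $C_s$ for the controllability matrices of the first, so that those of the second are $SC_s$. The matrix $C_sC_s^\top$ is diagonal with entries at most $\mu^{2k+2}/(1-\mu^2)$, so $\|C_s\|\le2\mu^{k+1}$. Therefore
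$$\|SP^{T_i}S^{-1}-P^{T_i}\|+\|SC_{T_i}-C_{T_i}\|\le\big(\tfrac43+2\big)\mu^{k+2}\le\varepsilon.$$
The exact matrices of the first system thus satisfy (5) for both.

Take $x_0=Se_0/2$ and $x_{\rm f}=SP^Te_0/2$. The second system needs no input, and its trajectory has norm at most $5/8$. For the first, (8) gives $x_{\rm f}-P^Tx_0=-b/2$. Hence $\|u^*\|\le1/2$ and $\|x^*(t)\|\le5/8+\mu^{k+1}\le1$. Both tasks are admissible.

For any input $u$, put $w=C_Tu$. The two errors are $\|w+b/2\|$ and $\|Sw\|\ge\frac34\|w\|$. By the triangle inequality, the larger is at least $\frac3{14}\mu^{k+1}\ge\frac1{20}\varepsilon^{(k+1)/(k+2)}$. ∎

Consequently, for $n\ge T_1$, $K\ge2$ and equal accuracies $\varepsilon$, a worst-case error $O(\varepsilon)$ is achievable if and only if $T$ lies in the Arf closure.

For long horizons, three states already force an error of order $d(T)$. The reason is that some frequency nearly resonates with every experimental horizon but not with $T$.

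**Lemma V.4 (A hidden frequency).** For every $T\ge1$ there is $\omega\in\mathbb R$ such that
$$|e^{\mathrm jT\omega}-1|\ge1,\qquad\sum_i\varepsilon_i^{-2}|e^{\mathrm jT_i\omega}-1|^2\le\frac{480M^3}{\rho(T)^2}.$$

*Proof.* If $\rho(T)=\infty$, then $g\nmid T$. The sum vanishes at all multiples of $2\pi/g$, and the average of $|e^{\mathrm jT\omega}-1|^2$ over them is $2$. So one of them works.

Now let $\rho(T)<\infty$, and let $V(r)$ count the integers $k$ with $\rho(k)\le r$. We claim that $V(2r)\le5^MV(r)$. In the norm $\sum_i\varepsilon_i|c_i|$ on $\mathbb R^M$, take a maximal set of integer points in the ball of radius $2r$ with mutual distances greater than $r$. Comparing volumes shows that it has at most $5^M$ points. Every integer point of the ball is within distance $r$ of one of them. Applying $c\mapsto\sum_ic_iT_i$ proves the claim.

Put $h=\rho(T)/(4M)$. Dividing $[\rho(T)/4,\rho(T)/2]$ into $M$ intervals of length $h$, we find $r\le\rho(T)/2$ with $r\ge h$ and $V(r)\le5V(r-h)$. Let $f(k)=(r-\rho(k))_+$. In $\ell^2(\mathbb Z)$,
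$$\|f\|^2\ge h^2V(r-h),\qquad\|f(\cdot+T_i)-f\|^2\le2V(r)\varepsilon_i^2\le10\,\varepsilon_i^2h^{-2}\|f\|^2.$$
Since $2r\le\rho(T)$, the functions $f$ and $f(\cdot+T)$ have disjoint supports. So $\|f(\cdot+T)-f\|^2=2\|f\|^2$.

Draw $\omega\in[0,2\pi)$ with density proportional to $|\sum_kf(k)e^{\mathrm jk\omega}|^2$. By Parseval's identity, $|e^{\mathrm jT\omega}-1|^2$ has mean $2$, and the sum in the statement has mean at most $10M/h^2=160M^3/\rho(T)^2$. The first variable is at most $4$, so it is at least $1$ with probability at least $1/3$. Conditioning on this event multiplies the mean of the sum by at most $3$. ∎

**Theorem V.5 (Lower bound with three states).** If $T\ge2T_M$, $n\ge3$ and $K\ge2$, every rule has worst-case error at least
$$\min\Big\{\frac18,\ \frac{d(T)}{44M^{3/2}}\Big\}. \tag{9}$$

*Proof.* Take $\omega$ from Lemma V.4 and let $\eta=\min\{1/4,\ d(T)/(22M^{3/2})\}$. On $\mathbb R\times\mathbb C$, consider an integrator driven by an oscillator:
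$$y(t+1)=y(t)+\alpha\operatorname{Re}\big((e^{\mathrm j\omega}-1)z(t)\big)+u(t),\qquad z(t+1)=e^{\mathrm j\omega}z(t).$$
Its state matrix $A_\alpha$ satisfies
$$A_\alpha^s(y,z)=\Big(y+\alpha\operatorname{Re}\big((e^{\mathrm js\omega}-1)z\big),\ e^{\mathrm js\omega}z\Big),$$
and $C_s$ does not depend on $\alpha$. Hence $\|A_{\pm\eta}^s\|\le3/2$. By (6) and the lemma,
$$\sum_i\varepsilon_i^{-2}\|A_{\pm\eta}^{T_i}-A_0^{T_i}\|_F^2\le1. \tag{10}$$
So the exact matrices for $\alpha=0$ satisfy (5) for both $\alpha=\pm\eta$.

Let $\gamma=|e^{\mathrm jT\omega}-1|\in[1,2]$, and choose $z_0$ with $(e^{\mathrm jT\omega}-1)z_0=\gamma/2$, so that $|z_0|=1/2$. Take $x_0=(0,z_0)$ and $x_{\rm f}=(0,e^{\mathrm jT\omega}z_0)$. The optimal input is constant and equal to $-\alpha\gamma/(2T)$, and $|y^*(t)|\le2\eta\le1/2$. Both tasks are therefore admissible. Under a common input, their final states differ by $\eta\gamma\ge\eta$. One error is thus at least $\eta/2$, which equals (9). ∎

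### D. Gaussian noise

The same distance governs random noise, up to a logarithm and factors that do not depend on the lengths of the horizons.

**Corollary V.6 (Gaussian measurements).** Let $Z_iZ_i^\top=N_iI$, and let the entries of all $X_i$ carry independent $\mathcal N(0,\sigma^2)$ noise. Define $d(T)$ with edge lengths $s_i=\sigma/\sqrt{N_i}$. Let $T\ge2T_M$ be a multiple of $g$, let $n\ge3$ and $K\ge2$, and consider admissible tasks with $\|B\|\le K$.

1. For every method there is a task on which its error is at least (9) with probability at least $0.15$.
2. For every $p\in(0,1)$ there is a method whose error on each task is at most $9K\kappa\,d(T)$ with probability at least $1-p$, where
$$\kappa^2=2n(n+m)\log\Big(1+\frac{6\sqrt n\,K^4T_M^2}{\min_is_i}\Big)+2\log\frac Mp.$$

*Proof.* Use the two tasks of Theorem V.5 with $\varepsilon_i=s_i$. By (10), the means of the two Gaussian datasets are at most $2\sigma$ apart. Every test between them therefore errs, under one hypothesis, with probability at least $\Pr(\mathcal N(0,1)>1)>0.15$. No input has error below $\eta/2$ for both tasks, which proves the first claim.

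For the second claim, the allowed matrices $[A\ B]$ lie in a Frobenius ball of radius $\sqrt{2n}\,K$. Telescoping gives $\|A^s-\tilde A^s\|_F\le sK^2\|A-\tilde A\|_F$ for $s\le T$. Hence the map $[A\ B]\mapsto\Theta=[A^{T_i}\ C_{T_i}]$ is $2T_i^2K^3$-Lipschitz on this set. Its image has an $s_i$-net, in Frobenius norm, with at most $(1+6\sqrt nK^4T_i^2/s_i)^{n(n+m)}$ points.

We observe $X_iZ_i^\dagger=\Theta+s_iW$, where $W$ has independent standard normal entries. Let $\hat\Theta$ be the net point nearest to the observation, and let $\Theta_0$ be a net point within $s_i$ of $\Theta$. By a union bound, with probability at least $1-p/M$, every net point $\Theta'$ satisfies $\langle W,\Theta'-\Theta_0\rangle\le\kappa\|\Theta'-\Theta_0\|_F$. On this event, $\Delta=\|\hat\Theta-\Theta\|_F$ satisfies
$$\Delta^2\le s_i^2+2s_i\langle W,\hat\Theta-\Theta_0\rangle\le s_i^2+2s_i\kappa(\Delta+s_i).$$
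So $\Delta\le(1+2\kappa)s_i\le3\kappa s_i$. With probability at least $1-p$, (5) then holds for all $i$ with $\varepsilon_i=3\sqrt2\,\kappa s_i$. Theorem V.1 completes the proof. ∎

The net serves only to show that (9) is nearly tight, and it is not efficient to compute. Program (7) can be run with any estimates whose accuracy is known.

## VI. Conclusion

We have determined which control horizons heterogeneous experiments reveal, and at what cost in accuracy. The horizons available for all systems form the Arf closure of the experimental ones. The optimal worst-case error is governed by a shortest path of forward and backward experiments, and a convex program attains it within the true energy budget.

Two finer questions remain open. One is the exact exponent in Theorem V.3 when $n\le T$. The other is which horizons outside the Arf closure admit a linear error bound when $n<T_1$.
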